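# A short convergence proof for the corrected shrinking Cesàro means method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Harisa et al. for split equilibrium problems and common fixed points of finitely many continuous total asymptotically nonexpansive mappings. The printed statement is false, as examples on the real line show: the sets of the algorithm must be nested, and the tolerance in their definition may be too small. Assume that the sets are nested, that a solution exists, that the tolerance is finite, and that the parameters satisfy weakened forms of the original conditions. We prove convergence to the solution nearest the starting point once the tolerance is multiplied by an explicit constant. With the original tolerance, this conclusion holds exactly when that solution is never cut off. The proof rests on one inequality and uses neither weak convergence nor a demiclosedness principle.

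**MSC:** Primary 47H09, 47J25; secondary 47H05

**Keywords:** Cesàro means method; Shrinking projection method; Split equilibrium problem; Total asymptotically nonexpansive mapping

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. An arrow always denotes convergence in norm. Following [1], a mapping $S:C\to C$ is *total asymptotically nonexpansive* if

$$\|S^nx-S^ny\|\le\|x-y\|+\lambda_n\xi(\|x-y\|)+\mu_n\qquad(x,y\in C,\ n\ge1),\tag{1}$$

where $\lambda_n,\mu_n\ge0$ tend to zero and $\xi:[0,\infty)\to[0,\infty)$ is strictly increasing with $\xi(0)=0$. For a finite family we use common data $\lambda_n,\mu_n,\xi$, obtained by taking maxima.

Baillon's theorem [2] gives weak convergence of the Cesàro means of a nonexpansive mapping with a fixed point. Strong convergence can be forced by the shrinking projection method of Takahashi, Takeuchi and Kubota [16], which projects the starting point onto a decreasing sequence of convex sets. For asymptotically nonexpansive mappings, projection methods of this kind carry an additive tolerance, as in Kim and Xu [12].

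Split problems [5, 6, 14] ask for a solution of one problem whose image under a linear operator solves another. For a bifunction $f:C\times C\to\mathbb R$, write $\mathrm{EP}(f)=\{p\in C:f(p,y)\ge0\text{ for all }y\in C\}$. Given bifunctions $f_i$ on $C$ and $g_i$ on $Q$, bounded linear operators $A_i:H_1\to H_2$ and mappings $S_i:C\to C$, the split equilibrium and fixed point problem has the solution set

$$\mathbb F=\{p\in C:\ S_ip=p,\ \ p\in\mathrm{EP}(f_i),\ \ A_ip\in\mathrm{EP}(g_i)\ \text{ for }1\le i\le N\}.\tag{2}$$

Related problems are treated in [8, 9, 18]. Harisa et al. [10, Theorem 3.1] proposed a shrinking Cesàro means method for finding the point of $\mathbb F$ nearest to the starting point. Their argument, the only one we know for this theorem, runs through a chain of asymptotic regularity estimates, weak cluster points, a demiclosedness principle and separate limit arguments for $f_i$ and $g_i$.

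Our aim is to remove all of these steps. The statement in [10] first needs two corrections. The set $C_{n+1}$ must be cut from $C_n$, as the proof there assumes, and not from $C$. Also, the tolerance $\theta_n$ is derived from an estimate of distances but is used to compare squared distances, so we multiply it by a constant $K$. Example 3.3 shows that neither correction can be omitted. For nested sets and finite $\theta_n$, Theorem 3.1 proves convergence for every sufficiently large $K$, and also in every case where the conclusion is true with the printed value $K=1$.

The closest earlier argument is that of Bauschke, Chen and Wang [3]. They show that bounded shrinking projection iterates form a Cauchy sequence, so that demiclosedness is unnecessary, and our Step 2 is their argument. See also [8, 17] for this device, and Kimura and Takahashi [13] for an approach through Mosco convergence. The abstract theorem of [3] has no tolerance. Its hypotheses are that solutions are never cut off and that a strong limit with vanishing residual is a solution, and these are the two points that have to be proved here. We shorten that work in three ways.

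- A single inequality keeps the relevant solutions in $C_n$ and sends all residuals to zero at once, including those of the individual mappings $S_i$.
- The estimate (1) is applied at the limit $q$ itself and gives $S_i^nq\to q$. No comparison of $S_i^{n+1}$ with $S_i^n$ along the iterates, as in [10, 15], is needed.
- One short lemma treats $f_i$ and $g_i$ together, without the segment argument used in [10, 17].

Section 2 contains this lemma. Section 3 contains the theorem, its proof and the counterexamples, and Section 4 gives two consequences.

## 2 Preliminaries

If $D$ is a nonempty closed convex set in a Hilbert space, its metric projection satisfies

$$\|x-P_Dx\|^2+\|P_Dx-z\|^2\le\|x-z\|^2\qquad(z\in D).\tag{3}$$

If $y=\sum_jt_jz_j$ is a finite convex combination, then expanding $z_j-p=(z_j-y)+(y-p)$ gives the variance identity

$$\|y-p\|^2+\sum_jt_j\|z_j-y\|^2=\sum_jt_j\|z_j-p\|^2.\tag{4}$$

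The standard conditions on a bifunction $f:C\times C\to\mathbb R$ are that, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions [4, 7], for each $r>0$ and $w\in H_1$ there is a unique $u=T_r^fw\in C$ such that

$$rf(u,y)+\langle y-u,u-w\rangle\ge0\qquad(y\in C).\tag{5}$$

The same holds for bifunctions on $Q$. This fact is needed to define the algorithm, and it is the only result about bifunctions that we quote. The next lemma is standard, but we prove it. Its second part uses the familiar device of comparison with a resolvent of fixed parameter; see, for instance, [11].

**Lemma 2.1** *Let $f$ satisfy* (A1)–(A4).

(i) *If $p\in\mathrm{EP}(f)$ and $u=T_r^fw$, then $\langle u-p,w-u\rangle\ge0$.*

(ii) *If $w_n\to q$, $u_n=T_{r_n}^fw_n\to q$ and $\liminf r_n>0$, then $q\in\mathrm{EP}(f)$.*

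*Proof* By (5) and (A2), the point $u=T_r^fw$ satisfies

$$rf(y,u)\le\langle y-u,u-w\rangle\qquad(y\in C).\tag{6}$$

Taking $y=p$ gives (i). For (ii), put $z=T_1^fq$. Applying (5) to $z$ and (6) to $u_n$, we get

$$\langle z-u_n,z-q\rangle\le f(z,u_n)\le r_n^{-1}\langle z-u_n,u_n-w_n\rangle.$$

In the limit, $\|z-q\|^2\le0$. Thus $T_1^fq=q$, and (5) says that $q\in\mathrm{EP}(f)$. □

## 3 Main results

Let $[n]\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$.

**Theorem 3.1** *For $1\le i\le N$, let $f_i:C\times C\to\mathbb R$ and $g_i:Q\times Q\to\mathbb R$ satisfy* (A1)–(A4), *let $A_i:H_1\to H_2$ be bounded and linear, and let $S_i:C\to C$ be continuous and satisfy* (1). *Suppose that the set $\mathbb F$ in* (2) *is nonempty. For a constant $K>0$, consider the iteration*

$$\begin{aligned}
&x_1\in C_1=C,\\
&d_n=\bigl(I-T_{s_n}^{g_{[n]}}\bigr)A_{[n]}x_n,\qquad w_n=x_n-\gamma A_{[n]}^*d_n,\qquad u_n=T_{r_n}^{f_{[n]}}w_n,\\
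&y_n=\alpha_nu_n+(1-\alpha_n)\frac1N\sum_{i=1}^NS_i^nu_n,\\
&C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+K\theta_n\},\\
&x_{n+1}=P_{C_{n+1}}x_1,
\end{aligned}\tag{7}$$

*where $\theta_n=(1-\alpha_n)\{\lambda_n\xi(M)+\lambda_nM^*D_n+\mu_n\}$ and $D_n=\sup_{p\in\mathbb F}\|x_n-p\|$. Assume that:*

- (C1) *$0\le\alpha_n\le a<1$, $\gamma>0$ and $\gamma L<2$, where $L=\max_i\|A_i\|^2$;*
- (C2) *$r_n,s_n>0$, $\liminf r_n>0$ and $\liminf s_n>0$;*
- (C3) *$M,M^*>0$ and $\xi(t)\le M^*t$ for $t\ge M$;*
- (C4) *every $\theta_n$ is finite, that is, $\mathbb F$ is bounded or $\lambda_n\equiv0$ (with $0\cdot\infty=0$).*

*Choose $\rho$ such that $\|x_1-p\|\le\rho$ for some $p\in\mathbb F$, and put $K_0=2\rho+\sup_n(\lambda_n\xi(\rho)+\mu_n)$. Then $\mathbb F$ has a unique point $P_{\mathbb F}x_1$ nearest to $x_1$, and the following hold.*

(i) *If $K\ge K_0$, then $\{x_n\}$ is well defined and converges strongly to $P_{\mathbb F}x_1$.*

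(ii) *For any $K>0$, in particular for $K=1$, the conclusion of* (i) *holds if and only if $P_{\mathbb F}x_1$ belongs to every $C_n$.*

*Proof* The inequality defining $C_{n+1}$ is affine in $z$. So the sets $C_n$ are closed and convex, and $x_n=P_{C_n}x_1$ exists as long as $C_n\ne\emptyset$. We proceed in four steps.

**Step 1.** *If $x_n$ is defined and $p\in\mathbb F$, then*

$$\|y_n-p\|^2+R_n\le\|x_n-p\|^2+(1-\alpha_n)e_n\bigl(2\|x_n-p\|+e_n\bigr),\tag{8}$$

*where $e_n=\lambda_n\xi(\|x_n-p\|)+\mu_n$ and*

$$R_n=\gamma(2-\gamma L)\|d_n\|^2+\|w_n-u_n\|^2+\frac{1-a}{N}\sum_{i=1}^N\|S_i^nu_n-y_n\|^2.$$

*Proof of Step 1.* We begin with the usual estimate for split problems (compare [5, 6, 14]). Write $A=A_{[n]}$. Lemma 2.1(i) for $g_{[n]}$ gives $\langle Ax_n-d_n-Ap,d_n\rangle\ge0$, that is, $\langle x_n-p,A^*d_n\rangle\ge\|d_n\|^2$. For $f_{[n]}$ it gives $\langle u_n-p,w_n-u_n\rangle\ge0$. Expanding $\|w_n-p\|^2$ in two ways, we obtain

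$$\|u_n-p\|^2+\|w_n-u_n\|^2\le\|w_n-p\|^2\le\|x_n-p\|^2-\gamma(2-\gamma L)\|d_n\|^2.\tag{9}$$

In particular $\|u_n-p\|\le\|x_n-p\|$, so (1) gives $\|S_i^nu_n-p\|\le\|u_n-p\|+e_n$. Now apply (4) to $y_n$ and discard the term $\alpha_n\|u_n-y_n\|^2$:

$$\begin{aligned}
\|y_n-p\|^2+\frac{1-a}{N}\sum_{i=1}^N\|S_i^nu_n-y_n\|^2
&\le\alpha_n\|u_n-p\|^2+(1-\alpha_n)(\|u_n-p\|+e_n)^2\\
&\le\|u_n-p\|^2+(1-\alpha_n)e_n\bigl(2\|x_n-p\|+e_n\bigr).
\end{aligned}$$

Adding (9) proves (8).

**Step 2.** *If $C_\infty=\bigcap_nC_n$ is nonempty, then $\{x_n\}$ and $\{y_n\}$ converge to the same point $q\in C_\infty$, and*

$$\|x_1-q\|^2+\|q-z\|^2\le\|x_1-z\|^2\qquad(z\in C_\infty).\tag{10}$$

*Proof of Step 2.* For $m\ge n$ we have $x_m\in C_n$, so (3) gives

$$\|x_m-x_n\|^2\le\|x_1-x_m\|^2-\|x_1-x_n\|^2.$$

Thus $\|x_1-x_n\|$ is nondecreasing. It is bounded by $\|x_1-z\|$ for any $z\in C_\infty$, so it converges, and the same inequality shows that $\{x_n\}$ is Cauchy. Its limit $q$ lies in every $C_n$, and (10) is the limit of (3). Since $\{x_n\}$ is bounded, (C4) gives $\theta_n\to0$. As $q\in C_{n+1}$, we conclude that $\|y_n-q\|^2\le\|x_n-q\|^2+K\theta_n\to0$.

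**Step 3.** *The limit $q$ of Step 2 belongs to $\mathbb F$.*

*Proof of Step 3.* Fix any $p\in\mathbb F$. Since $x_n\to q$, $y_n\to q$ and $e_n\to0$, inequality (8) forces $R_n\to0$. Hence

$$d_n\to0,\qquad w_n\to q,\qquad u_n\to q,\qquad S_i^nu_n\to q\quad(1\le i\le N).$$

Fix $i$. Along the indices with $[n]=i$, we have $T_{r_n}^{f_i}w_n=u_n\to q$ and $T_{s_n}^{g_i}A_ix_n=A_ix_n-d_n\to A_iq$. Lemma 2.1(ii) therefore gives $q\in\mathrm{EP}(f_i)$ and $A_iq\in\mathrm{EP}(g_i)$. Next, along all indices, (1) gives

$$\|S_i^nq-S_i^nu_n\|\le\|q-u_n\|+\lambda_n\xi(\|q-u_n\|)+\mu_n\to0.$$

So $S_i^nq\to q$, and by continuity $S_iq=\lim_nS_i^{n+1}q=q$.

**Step 4.** *Assertions* (i) *and* (ii) *hold.*

*Proof of Step 4.* Let $K\ge K_0$, and let $p\in\mathbb F$ satisfy $\|x_1-p\|\le\rho$. If $p\in C_n$, then $\|x_n-p\|\le\rho$ by (3), so $2\|x_n-p\|+e_n\le K$. Also $(1-\alpha_n)e_n\le\theta_n$, because $\xi(t)\le\xi(M)+M^*t$ for all $t\ge0$. Thus (8) gives $p\in C_{n+1}$. By induction, every such $p$ lies in $C_\infty$.

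Steps 2 and 3 now give $x_n\to q\in\mathbb F$. By (10), $\|x_1-q\|\le\rho$, and every such $p\ne q$ is strictly farther from $x_1$ than $q$ is. So $q$ is the unique point of $\mathbb F$ nearest to $x_1$. This proves (i) and the existence of $P_{\mathbb F}x_1$.

Finally, let $K$ be arbitrary. If $P_{\mathbb F}x_1\in C_\infty$, then $x_n\to q\in\mathbb F$ by Steps 2 and 3, and (10) with $z=P_{\mathbb F}x_1$ gives $q=P_{\mathbb F}x_1$. Conversely, any limit of $\{x_n\}$ lies in each of the nested closed sets $C_n$. □

**Remark 3.2** We compare Theorem 3.1 with [10, Theorem 3.1].

(a) We do not need uniform continuity of $S_i$, the condition [10, (6)] on $S_i^{n+1}-S_i^n$, upper semicontinuity of $g_i$, or summability of $\lambda_n$ and $\mu_n$. The restriction $\gamma L<1$ is relaxed to $\gamma L<2$; note that $\|A_i\|^2$ is the spectral radius of $A_i^*A_i$.

(b) Condition (C4) is implicit in [10], since otherwise $\theta_n$ is not a real number. The inequality $a<1$ is used in the proof there. The quantities $\xi_n,M_n,M_n^*$ of [10] are specified only for indices up to $N$, and we use their maxima.

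(c) For $K\ge1$, replacing $\theta_n$ by $K\theta_n$ is the same as replacing $(\lambda_n,\mu_n)$ by $(K\lambda_n,K\mu_n)$. This preserves (1) and every other hypothesis of [10]. So, with nested sets, the printed formula for $\theta_n$ is valid once the constants in (1) are chosen large enough.

(d) The definition of the solution set in [10] uses the index $i$ twice. Our definition (2) is the one that the proof there checks.

The following examples justify the corrections and this last reading.

**Example 3.3** Let $H_1=H_2=Q=\mathbb R$, $x_1=1$, $r_n=s_n=1$, $\alpha_n=\gamma=\frac12$, $\xi(t)=t$ and $M=M^*=1$. Unless stated otherwise, take $C=\mathbb R$, $f_i=g_i=0$, $A_i=S_i=I$ and $\lambda_n=\mu_n=0$. The bifunction $h(x,y)=x(y-x)$ satisfies (A1)–(A4), with $\mathrm{EP}(h)=\{0\}$ and $T_1^hw=w/2$. All hypotheses of [10] hold in each case below.

(a) *The sets must be nested.* Let $N=2$ and $f_1=h$, so that $\mathbb F=\{0\}$. Suppose that $C_{n+1}$ is cut from $C$, as printed in [10]. Then $y_1=\frac12$ and $x_2=\frac34$. Next $y_2=x_2$, so $C_3=\mathbb R$ and $x_3=1$. The iterates alternate between $1$ and $\frac34$.

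(b) *The value $K=1$ can fail.* Let $N=1$, $C=[-5,1]$ and $S_1x=-5\max\{x,0\}$. Then $S_1^2=0$ and $|S_1x-S_1y|\le|x-y|+4$ on $C$. So (1) holds with $\mu_1=4$ and all other $\mu_n$ zero, and $\mathbb F=\{0\}$. We find $u_1=1$, $y_1=-2$ and $\theta_1=2$. For $K=1$ this gives $C_2=[-5,-\frac16]$, so the nested iteration cannot converge to $0$.

(c) *One cannot require $A_ip\in\mathrm{EP}(g_j)$ for all $i,j$.* Let $N=2$, $A_2=0$ and $g_2=h$. Then $d_n=0$ and $x_n=1$ for all $n$, whereas the stronger requirement leaves only $p=0$.

## 4 Applications

The proof used only two properties of $K\theta_n$: it tends to zero (Step 2), and it dominates the last term of (8) (Step 4). Conditions (C3) and (C4) were used nowhere else. A different tolerance therefore covers arbitrary $\xi$ and unbounded solution sets.

**Corollary 4.1** *Assume the hypotheses of Theorem 3.1 except* (C3) *and* (C4). *Put $\varepsilon_n=\lambda_n\xi(\rho)+\mu_n$, and replace $K\theta_n$ in* (7) *by any sequence $\tau_n\to0$ with $\tau_n\ge(1-\alpha_n)\varepsilon_n(2\rho+\varepsilon_n)$. Then $\{x_n\}$ is well defined and converges strongly to $P_{\mathbb F}x_1$.*

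*Proof* In Step 4 we have $\|x_n-p\|\le\rho$ and hence $e_n\le\varepsilon_n$. So the last term of (8) is at most $\tau_n$, and the rest of the proof is unchanged. □

For nonexpansive mappings no enlargement of the tolerance is needed, and the powers may be omitted, as in [10, Sect. 4].

**Corollary 4.2** *Assume the hypotheses of Theorem 3.1 except* (C3) *and* (C4), *and let every $S_i$ be nonexpansive. Replace $K\theta_n$ in* (7) *by any nonnegative sequence tending to zero. Then $\{x_n\}$ is well defined and converges strongly to $P_{\mathbb F}x_1$. The same holds if $S_i^n$ is replaced by $S_i$ in* (7).

*Proof* In both versions Step 1 holds with $e_n=0$, so $\mathbb F\subseteq C_n$ for all $n$. The first version then follows as before. In the second, Step 3 gives $u_n\to q$ and $S_iu_n\to q$, so $S_iq=q$ directly. In both cases (10) identifies $q$ as $P_{\mathbb F}x_1$. □

## References

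1. Alber, Y.I., Chidume, C.E., Zegeye, H.: Approximating fixed points of total asymptotically nonexpansive mappings. Fixed Point Theory Appl. **2006**, 10673 (2006)
2. Baillon, J.B.: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris **280**, 1511–1514 (1975)
3. Bauschke, H.H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639 (2012)
4. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
5. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
6. Censor, Y., Gibali, A., Reich, S.: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)
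7. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
8. Dinh, B.V., Son, D.X., Anh, T.V.: Extragradient algorithms for split equilibrium problem and nonexpansive mapping. arXiv:1508.04914 (2015)
9. Ghaffar, A., Ullah, Z., Khan, M.A.A., Mumtaz, F.: A shrinking projection approximant for the split equilibrium problems and fixed point problems in Hilbert spaces. arXiv:1803.02052 (2018)
10. Harisa, S.A., Khan, M.A.A., Mumtaz, F., Faried, N., Morsy, A., Nisar, K.S., Ghaffar, A.: Shrinking Cesáro means method for the split equilibrium and fixed point problems in Hilbert spaces. Adv. Differ. Equ. **2020**, 345 (2020)
11. Hieu, D.V.: Parallel extragradient-proximal methods for split equilibrium problems. arXiv:1511.02474 (2015)
12. Kim, T.H., Xu, H.K.: Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. Nonlinear Anal. **64**, 1140–1152 (2006)
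13. Kimura, Y., Takahashi, W.: On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. J. Math. Anal. Appl. **357**, 356–363 (2009)
14. Moudafi, A.: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)
15. Qin, X., Cho, S.Y., Kang, S.M.: On hybrid projection methods for asymptotically quasi-φ-nonexpansive mappings. Appl. Math. Comput. **215**, 3874–3883 (2010)
16. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
17. Uba, M.O.: A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints. arXiv:2606.00575 (2026)
18. Wang, S.H., Chen, M.J.: Iterative algorithm for a split equilibrium problem and fixed problem for finite asymptotically nonexpansive mappings in Hilbert space. Filomat **31**(5), 1423–1434 (2017)
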